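# THE STABILITY SETS OF HYBRID METHODS FOR INCONSISTENT MULTIPLE-SETS SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simultaneous and cyclic hybrid methods for a multiple-sets split feasibility problem that is not assumed to have a solution. The parameters are constant weights, cyclic orders with arbitrary admissible step sizes, and other periodic controls with unit steps. For $N\ge3$ constraints, we prove that a set of parameters is the set on which the iterates of some problem are bounded if and only if it is an $F_\sigma$ set. Every such set is realized by $N$ closed affine subspaces of $\ell^2$, any $N-1$ of which intersect. The construction also disproves De Pierro's conjecture on under-relaxed projections for three affine subspaces of $\ell^2$, even when the cycles and the least squares solution exist and are unique. For the weights alone, every $F_\sigma$ set is realized by a convex problem in $N$ unknowns, and the number $N$ cannot be lowered.

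**Keywords.** Multiple-sets split feasibility problem; Inconsistent constraints; Viscosity approximation method; Cyclic projections; De Pierro's conjecture.

**2020 Mathematics Subject Classification.** 47H09, 47H10, 47J25, 90C25.

## 1. INTRODUCTION

The multiple-sets split feasibility problem (MSSFP) of Censor, Elfving, Kopf and Bortfeld [1] asks for a point
$$x\in\bigcap_{i=1}^N C_i\quad\text{such that}\quad Ax\in\bigcap_{i=1}^N Q_i. \tag{1.1}$$
Here $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces, and the sets $C_i\subset H_1$ and $Q_i\subset H_2$ are nonempty, closed and convex. After rescaling, we assume that $\|A\|\le1$. Many methods for (1.1) are built from the CQ operators of Byrne [2],
$$S_i=P_{C_i}U_i,\qquad U_i=I-\xi_iA^*(I-P_{Q_i})A,\qquad 0<\xi_i<2.$$

In [3], Cheng, Srivastava and Yuan studied the hybrid iteration
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_n\eta B)T_nx_n, \tag{1.2}$$
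where $f$ is Lipschitzian and $B$ is strongly positive. In their simultaneous method, $T_n$ is a weighted mean of the $S_i$. In their cyclic method, $T_n$ runs through the $S_i$ in a fixed order. Both of their theorems assume that (1.1) has a solution. The limit is then independent of the weights, the order and the step sizes.

Inexact data can destroy consistency; see [4] for a survey of projection methods in that situation. The best one can then expect is that the iterates approach a periodic orbit of $\{T_n\}$, called a cycle. For cyclic projections, a cycle exists when one of the sets is bounded [5]. For linear equations in Euclidean space, Censor, Eggermont and Gordon [6] proved that the cycles of the under-relaxed method tend to a least squares solution as the relaxation parameter tends to zero. De Pierro [7] conjectured that this extends to convex sets for which a least squares solution exists. Bauschke and Edwards [8] confirmed the conjecture for translates of regular subspaces of a Hilbert space, that is, subspaces whose orthogonal complements have a closed sum. Further positive cases are given in [9]. Cominetti, Roshchina and Williamson [10] gave a counterexample with three compact convex sets in $\mathbb R^3$.

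The work closest to ours is due to Komisarski and Paszkiewicz [11]. They considered relaxed projections onto three or more convex sets, in one fixed order and with one common parameter $\lambda\in[0,1]$. They proved that, in dimension at least three, the set of $\lambda$ for which a cycle exists can be any $F_\sigma$ set containing $0$. Their construction encodes this set in the curved boundary of a convex set. It does not apply to linear constraints, and it does not compare different orders, different weights, or the simultaneous method with the cyclic one.

In this paper, we show that for $N\ge3$ the behavior of all these methods can be prescribed independently, on a single problem with affine constraints. Choose

- an $F_\sigma$ set of constant weights;
- an $F_\sigma$ set of step size vectors for each of the $(N-1)!$ cyclic orders;
- any collection of other periodic controls, used with unit steps.

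Then there are $N$ closed affine subspaces of $\ell^2$ for which (1.2) approaches a cycle in norm for the chosen parameters and is unbounded for all the others. The restriction to $F_\sigma$ sets is necessary for every MSSFP. Moreover, any $N-1$ of our subspaces intersect, so the consistency assumption in [3] cannot be weakened to consistency of all proper subsystems. The norms of the cycles can also be made as large as we wish. This shows that the regularity assumption in [8] cannot be replaced by the existence of the cycles and of the least squares solution.

The main idea is that the residuals of finite-dimensional affine problems, viewed as functions of the parameters, form an algebra after normalization and closure. The Stone–Weierstrass theorem then takes the place of the geometric construction in [11].

Section 2 fixes the parameter space and collects standard tools. Section 3 proves the results above and finds the least dimension in which every $F_\sigma$ set of weights occurs.

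## 2. PRELIMINARIES

We write $\rightharpoonup$ for weak convergence and $F(T)$ for the fixed point set of $T$. Whenever (1.2) is considered, $x_1\in H_1$ is arbitrary and the following conditions from [3] are assumed.

(H) The mapping $f:H_1\to H_1$ is $\rho$-Lipschitzian, $B$ is bounded and linear with $\langle Bx,x\rangle\ge\delta\|x\|^2$, and $\eta,\gamma>0$ satisfy $\eta\delta>\gamma\rho$. Moreover, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

A mapping $T$ is *averaged* if there is $c>0$ such that, for all $x,y$,
$$\|Tx-Ty\|^2\le\|x-y\|^2-c\|(x-Tx)-(y-Ty)\|^2. \tag{2.1}$$
It is *firmly nonexpansive* if this holds with $c=1$.

**Lemma 2.1.** ([2, 12]) *In a real Hilbert space, the following statements hold.*

*(i) For a nonempty closed convex set $C$, both $P_C$ and $I-P_C$ are firmly nonexpansive.*

*(ii) Each $S_i$ is averaged. Finite compositions and convex combinations of averaged mappings are averaged.*

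*(iii) If $T$ is nonexpansive, then $F(T)$ is closed and convex. If also $u_k\rightharpoonup u$ and $u_k-Tu_k\to0$, then $u\in F(T)$.*

*(iv) If $T$ is averaged and $F(T)\ne\emptyset$, then every sequence $\{T^nx\}$ converges weakly to a point of $F(T)$.*

*(v) If $\Phi$ is Lipschitzian and strongly monotone and $C$ is nonempty, closed and convex, then exactly one $z\in C$ satisfies $\langle\Phi z,x-z\rangle\ge0$ for all $x\in C$.*

A *control* is a periodic surjection $\pi:\mathbb Z\to\{1,\dots,N\}$ with $\pi(t+1)\ne\pi(t)$ for all $t$. We identify controls that differ by a shift and fix one representative of each. A control is *cyclic* if its least period is $N$. Put
$$\Delta=\Big\{\mu\in(0,\infty)^N:\sum_i\mu_i=1\Big\},\qquad \mathbf 1=(1,\dots,1).$$

**Definition 2.1.** The parameter space $\Theta$ is the topological disjoint union of the following countably many pieces.

(a) The simplex $\Delta$. For $\mu\in\Delta$, we take $\xi=\mathbf 1$ and $T_t=\sum_i\mu_iS_i$.

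(b) The set $\{\pi\}\times(0,2)^N$, for each cyclic control $\pi$. For $(\pi,\xi)$, we take $T_t=S_{\pi(t)}$.

(c) The point $(\pi,\mathbf 1)$, for each noncyclic control $\pi$. Again $T_t=S_{\pi(t)}$.

The period $m$ is $1$ in case (a), and it is the least period of $\pi$ otherwise. A *cycle* is an $m$-periodic sequence $\{z_t\}$ with $z_{t+1}=T_tz_t$. The *stability set* of (1.1) is the set of $\theta\in\Theta$ for which a cycle exists.

If all $C_i=H_1$, as in our examples, then for every $\xi$,
$$F\Big(\sum_i\mu_iS_i\Big)=\operatorname*{argmin}_x\sum_i\mu_i\xi_i\,d(Ax,Q_i)^2. \tag{2.2}$$
Thus the step sizes of the simultaneous method can be absorbed into its weights. This is the reason for taking $\xi=\mathbf 1$ in (a).

The next lemma is a form of Baire's classical approximation theorem.

**Lemma 2.2.** *Let $X$ be a locally compact separable metric space.*

*(i) Every $F_\sigma$ subset of $X$ equals $\{h<\infty\}$ for some lower semicontinuous $h:X\to[0,\infty]$.*

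*(ii) For every lower semicontinuous $h:X\to[0,\infty]$, there are increasing compact sets $K_k$ covering $X$, and continuous functions $\varphi_k\ge0$ vanishing outside $K_k$, such that $\sum_{k\ge1}\varphi_k^2=h^2$.*

*Proof.* (i) Write the set as an increasing union of closed sets $W_k$, and put $h(x)=\inf\{k:x\in W_k\}$.

(ii) The continuous functions
$$g_k(x)=\min\Big\{k,\ \inf_{x'}\big(h(x')^2+k\,d(x,x')\big)\Big\},\qquad k\ge0,$$
increase to $h^2$, and $g_0=0$. Choose continuous compactly supported functions $\chi_k\ge0$ that increase to $1$. Take $K_k=\operatorname{supp}\chi_k$ and $\varphi_k^2=\chi_kg_k-\chi_{k-1}g_{k-1}$. □

## 3. MAIN RESULTS

We first show that the stability set governs the hybrid iteration. The proof uses familiar arguments: asymptotic centers, and a subsequence analysis in the manner of Maingé [13].

**Theorem 3.1.** *Assume (H). Let $\{T_t\}$ be an $m$-periodic sequence of averaged mappings on $H_1$, and let $\{x_n\}$ be given by (1.2).*

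*(i) The sequence $\{x_n\}$ is bounded if and only if a cycle exists.*

*(ii) If there is exactly one cycle $\{z_t\}$, then $\|x_n-z_n\|\to0$. If $m=1$ and $F(T_1)\neq\emptyset$, then $\{x_n\}$ converges strongly to the point $z\in F(T_1)$ satisfying*
$$\langle(\eta B-\gamma f)z,x-z\rangle\ge0,\qquad\forall x\in F(T_1).$$

*Moreover, the stability set of every problem (1.1) is an $F_\sigma$ subset of $\Theta$.*

*Proof.* Put $T=T_m\cdots T_1$, $u_k=x_{km+1}$, $\Phi_n=\eta BT_n-\gamma f$ and $G_n=T_n-\alpha_n\Phi_n$. Then $x_{n+1}=G_nx_n$, and cycles correspond to fixed points of $T$. Let $\sigma=(\eta\delta-\gamma\rho)/2$. Since
$$\|I-\alpha\eta B\|^2\le1-2\alpha\eta\delta+\alpha^2\eta^2\|B\|^2,$$
the mapping $G_n$ is $(1-\sigma\alpha_n)$-Lipschitzian for all large $n$.

Step 1. We prove (i).

Let $\{z_t\}$ be a cycle and put $d_n=x_n-z_n$. Then
$$d_{n+1}=G_nx_n-G_nz_n-\alpha_n\Phi_nz_n. \tag{3.1}$$
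Hence $\|d_{n+1}\|\le(1-\sigma\alpha_n)\|d_n\|+\alpha_n\max_t\|\Phi_tz_t\|$ for large $n$, and $\{x_n\}$ is bounded.

Conversely, let $\{x_n\}$ be bounded. Then $x_{n+1}-T_nx_n\to0$, and therefore
$$u_{k+1}-Tu_k\to0. \tag{3.2}$$
The function $r(x)=\limsup_k\|u_k-x\|^2$ is continuous and strongly convex, so it has a unique minimizer $p$. By (3.2), $r(Tp)\le r(p)$. Thus $Tp=p$.

Step 2. We prove (ii).

Let $\{z_t\}$ be the unique cycle, or the constant cycle $z$ provided by Lemma 2.1(v). From (2.1), boundedness and (3.1), there are $c,M>0$ such that, for large $n$,
$$\|d_{n+1}\|^2\le\|d_n\|^2-c\|d_{n+1}-d_n\|^2+M\alpha_n, \tag{3.3}$$
$$\|d_{n+1}\|^2\le(1-\sigma\alpha_n)\|d_n\|^2-2\alpha_n\langle\Phi_nz_n,d_{n+1}\rangle. \tag{3.4}$$
Let $I_k=\{km+1,\dots,km+m\}$, $\beta_k=\sum_{n\in I_k}\alpha_n$ and $a_k=\|d_{km+1}\|^2$. Fix $\varepsilon>0$. We claim that, for all large $k$,
$$a_{k+1}\le\varepsilon\quad\text{or}\quad a_{k+1}\le a_k-\tfrac12\sigma\varepsilon\beta_k. \tag{3.5}$$

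Suppose that both inequalities fail along a subsequence. Along it, (3.3) gives $\sum_{n\in I_k}\|d_{n+1}-d_n\|^2\to0$. Hence $u_{k+1}-u_k\to0$. By (3.2) and Lemma 2.1(iii), we may assume that $u_k\rightharpoonup p\in F(T)$. For $n\in I_k$, we then have
$$\|d_n\|^2\ge\varepsilon-o(1),\qquad \langle\Phi_nz_n,d_{n+1}\rangle=\langle\Phi_nz_n,p-z_1\rangle+o(1).$$
The last inner product is zero if the cycle is unique, and it is nonnegative if $m=1$. Summing (3.4) over $I_k$ gives $a_{k+1}\le a_k-(\sigma\varepsilon-o(1))\beta_k$, a contradiction.

Since $\sum_k\beta_k=\infty$, the first alternative in (3.5) occurs infinitely often. It follows from (3.5) that $a_k\le\varepsilon$ for all large $k$. Thus $a_k\to0$, and (3.3) gives $d_n\to0$.

Step 3. We prove the last assertion.

On each piece of $\Theta$, the mapping $T=T^\theta$ depends continuously on $\theta$, uniformly on bounded sets. Suppose that $\theta_j\to\theta$, $p_j\in F(T^{\theta_j})$ and $\|p_j\|\le k$. Then $p_j-T^\theta p_j\to0$. By Lemma 2.1(iii), $T^\theta$ has a fixed point of norm at most $k$. So the parameters with such a fixed point form a closed set, and the stability set is the union of these sets over $k\in\mathbb N$. □

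We now turn to the construction. Until the end of the proof of Theorem 3.2, we assume that $N\ge3$, $H_1=H_2$, $A=I$ and $C_i=H_1$. Then
$$T_t=I+\sum_i\lambda_{t,i}(P_{Q_i}-I).$$
Here $\lambda_{t,i}=\mu_i$ in case (a). In cases (b) and (c), $\lambda_{t,i}=\xi_i$ if $\pi(t)=i$, and $\lambda_{t,i}=0$ otherwise. In every case, $\Lambda_t:=\sum_i\lambda_{t,i}\in(0,2)$. Sums and products over $t$ extend over one period.

A *configuration* is a finite-dimensional Euclidean space $E$ with subspaces $V_1,\dots,V_N$ such that $\bigcap_iV_i=\{0\}$. Let $L_i$ be the orthogonal projection onto $V_i^\perp$. A *datum* is a tuple $b=(b_i)$ with $b_i\in V_i^\perp$. It defines the sets $Q_i=b_i+V_i$, for which $P_{Q_i}y-y=b_i-L_iy$. We call $b$ *inconsistent* if these sets have no common point.

**Lemma 3.1.** *For every configuration, datum $b$ and $\theta\in\Theta$, there is exactly one cycle $\{y_t\}$. It is linear in $b$ and depends continuously on $\theta$, $b$ and the projections $L_i$. The bilinear form on data*
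$$R_\theta(a,b)=\sum_{t,i}\lambda_{t,i}\langle a_i,\,b_i-L_iy_t\rangle$$
*satisfies $R_\theta(b,b)>0$ whenever $b$ is inconsistent.*

*Proof.* For any cycle, put $r_{t,i}=b_i-L_iy_t$. Then $y_{t+1}-y_t=\sum_i\lambda_{t,i}r_{t,i}$ and $\langle b_i,r_{t,i}\rangle=\|r_{t,i}\|^2+\langle y_t,r_{t,i}\rangle$. Periodicity and the Cauchy–Schwarz inequality give
$$\begin{aligned}\sum_{t,i}\lambda_{t,i}\langle b_i,r_{t,i}\rangle&=\sum_{t,i}\lambda_{t,i}\|r_{t,i}\|^2-\frac12\sum_t\|y_{t+1}-y_t\|^2\\&\ge\sum_{t,i}\Big(1-\frac{\Lambda_t}2\Big)\lambda_{t,i}\|r_{t,i}\|^2.\end{aligned}$$
If the last sum vanishes, the cycle is constant and lies in every $Q_i$. This proves the positivity assertion. It also shows that the only cycle for $b=0$ is zero. The cycle equations therefore form a nonsingular square linear system, and the other assertions follow. □

We call $R_\theta$ the *response* of the configuration. Responses add under orthogonal direct sums. The next lemma shows that they determine the parameter, even up to a common factor.

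**Lemma 3.2.** *Let $\theta,\theta'\in\Theta$ and $c>0$. If $R_\theta=cR_{\theta'}$ for every configuration, then $\theta=\theta'$.*

*Proof.* Put $q_i=1-\xi_i$, so that $|q_i|<1$. We distinguish two cases.

Case 1. Both parameters are of type (a) or (b).

Fix distinct indices $i,j,k$. Take $E=\mathbb R$, with $V_i=V_j=V_k=\{0\}$ and all other $V_l=\mathbb R$. Let $b^l$ be the datum with entry $1$ at $l$ and $0$ elsewhere. For distinct $l,l'\in\{i,j,k\}$, put $\kappa_{ll'}=-R_\theta(b^{l'},b^l)$.

For $\theta=\mu$, we have
$$\kappa_{ll'}=\frac{\mu_l\mu_{l'}}{\mu_i+\mu_j+\mu_k}.$$
Suppose instead that $\theta=(\pi,\xi)$ visits the three indices in the cyclic order $i,j,k$. Just after step $i$, the cycle for $b^i$ has the value $\xi_i/(1-q_iq_jq_k)$. Hence
$$\kappa_{ij}=\frac{\xi_i\xi_j}{1-q_iq_jq_k},\qquad \kappa_{ik}=\frac{\xi_i\xi_kq_j}{1-q_iq_jq_k},$$
and the same formulas hold after cyclic permutation of $i,j,k$.

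The numbers $|\kappa_{ij}\kappa_{jk}\kappa_{ki}|$ and $|\kappa_{ik}\kappa_{kj}\kappa_{ji}|$ are thus equal for type (a), while for type (b) the first is strictly larger. So $\theta$ and $\theta'$ have the same type. For type (a), the ratios $\kappa_{ik}/\kappa_{ij}=\mu_k/\mu_j$ determine $\mu$. For type (b), the comparison determines the orientation of every triple, hence $\pi$, and the ratios $\kappa_{ik}/\kappa_{ki}=q_j$ determine $\xi$.

Case 2. One of the parameters is of type (c).

Consider a word $u=i_0i_1\dots i_k$ with $k\ge2$ in which adjacent letters are different. For $0<\varepsilon<1/2$, let $E$ have a basis of unit vectors $e_0,\dots,e_k$ with $\langle e_j,e_{j+1}\rangle=\varepsilon$ and $\langle e_j,e_l\rangle=0$ for $|j-l|>1$. Put
$$V_i=\operatorname{span}\{e_j:0<j<k,\ i_j=i\}.$$
This is a configuration, and each displayed spanning set is orthonormal. Define data by $b_{i_0}=e_0$ and $a_{i_k}=e_k$, with all other entries zero.

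Let $\{y_t\}$ be the cycle for $b$ and an arbitrary parameter $\theta$. Put $\psi_0(t)=1$ and $\psi_j(t)=\varepsilon^{-j}\langle y_t,e_j\rangle$ for $1\le j\le k$. The cycle equation reads
$$y_{t+1}=(1-\Lambda_t)y_t+\sum_{j=0}^{k-1}\lambda_{t,i_j}\varepsilon^j\psi_j(t)e_j.$$
Consequently, for $1\le j\le k$,
$$\psi_j(t+1)=p_j(t)\psi_j(t)+\lambda_{t,i_{j-1}}\psi_{j-1}(t)+\varepsilon^2\lambda_{t,i_{j+1}}\psi_{j+1}(t). \tag{3.6}$$
Here the last term is present only for $j\le k-2$. Also, $p_j(t)=1-\Lambda_t+\lambda_{t,i_j}$ for $j<k$, and $p_k(t)=1-\Lambda_t$.

We have $|\prod_tp_j(t)|<1$ for every $j$. At $\varepsilon=0$, the system (3.6) is triangular and therefore has a unique periodic solution $\psi^0$. By continuity,
$$\kappa_\theta(u):=\lim_{\varepsilon\to0}\big(-\varepsilon^{-k}R_\theta(a,b)\big)=\sum_t\lambda_{t,i_k}\psi^0_k(t).$$
Let $\mathcal L(\theta)$ be the set of words $u$ with $\kappa_\theta(u)\ne0$. The hypothesis gives $\mathcal L(\theta)=\mathcal L(\theta')$. We compute these sets.

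Suppose that $\theta=(\pi,\mathbf 1)$. If $\pi(t+1)=i_j$, then $\pi(t)\ne i_j$ and $p_j(t)=0$. In that case, $\psi_j^0(t+1)$ equals $\psi^0_{j-1}(t)$ if $\pi(t)=i_{j-1}$, and it is zero otherwise. Thus $\kappa_\theta(u)$ counts the occurrences of $u$ per period as a block of consecutive letters of $\pi$. So $\mathcal L(\theta)$ is the set of blocks of $\pi$ of length at least three. Two controls with the same blocks agree, after a shift, on a common period. Hence they coincide.

Suppose that $\theta$ is of type (a) or (b). Each index $i$ is then used at exactly one time $t_i$ in the period, and (3.6) gives
$$\psi_j^0(t_{i_j})=\frac{w(i_{j-1},i_j)}{1-\prod_tp_j(t)}\,\psi_{j-1}^0(t_{i_{j-1}}).$$
For type (a), $w(i,i')=\mu_i$. For type (b), $w(i,i')=\xi_i\prod_lq_l$, where $l$ runs over the indices strictly between $i$ and $i'$ in the cyclic order. Hence $\mathcal L(\theta)$ consists of all walks with at least three letters in the directed graph $\{(i,i'):i\neq i',\ w(i,i')\ne0\}$.

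It remains to show that the blocks of a noncyclic control cannot form such a set of walks. In a noncyclic control, some letter $i$ has two different successors. The graph would then contain two closed walks from $i$ with different first edges. Concatenating them in all possible ways gives arbitrarily many walks of one length. But a control of period $m$ has at most $m$ blocks of each length. □

Next we add one weakly coupled coordinate to a configuration. In the limit, the response is replaced by a Schur complement. The same algebraic operation describes the elimination of a node in an electrical network; compare [14].

**Lemma 3.3.** *Let $a,b,c$ be data of one configuration, with $a$ inconsistent. For $\varepsilon>0$, put*
$$Q_i^\varepsilon=\{(y,s)\in E\oplus\mathbb R:L_iy=b_i+\varepsilon sa_i\}.$$
*These sets come from a configuration with response $R^\varepsilon_\theta$ and a datum $b^\varepsilon$. Let $\{(y_t,s_t)\}$ be their cycle. There are data $c^\varepsilon$, independent of $\theta$, such that the following holds as $\varepsilon\to0$, uniformly on compact subsets of $\Theta$: the vectors $y_t$ converge, and*
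$$\varepsilon s_t\to-\frac{R_\theta(a,b)}{R_\theta(a,a)},\qquad R^\varepsilon_\theta(c^\varepsilon,b^\varepsilon)\to R_\theta(c,b)-\frac{R_\theta(c,a)R_\theta(a,b)}{R_\theta(a,a)}.$$

*Proof.* Define $J_i:E\oplus\mathbb R\to V_i^\perp$ by $J_i(y,s)=L_iy-\varepsilon sa_i$. Since $a$ is inconsistent, the kernels of the $J_i$ have zero intersection. We have
$$J_i^*r=(r,-\varepsilon\langle a_i,r\rangle),\qquad J_iJ_i^*r=r+\varepsilon^2\langle a_i,r\rangle a_i.$$
Put $\tau_t=\varepsilon s_t$. The displacement of $(y_t,s_t)$ under $P_{Q_i^\varepsilon}$ is $J_i^*r_{t,i}$, where
$$r_{t,i}=(J_iJ_i^*)^{-1}(b_i+\tau_ta_i-L_iy_t).$$
The cycle equations are therefore equivalent to
$$\begin{cases}y_{t+1}=y_t+\sum_i\lambda_{t,i}r_{t,i},&1\le t\le m,\quad y_{m+1}=y_1,\\ \tau_{t+1}=\tau_t-\varepsilon^2\sum_i\lambda_{t,i}\langle a_i,r_{t,i}\rangle,&1\le t<m,\\ \sum_{t,i}\lambda_{t,i}\langle a_i,r_{t,i}\rangle=0.\end{cases} \tag{3.7}$$
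The last equation is the condition $\tau_{m+1}=\tau_1$, divided by $\varepsilon^2$.

This is a square linear system for $(y_t,\tau_t)_{t=1}^m$. Its coefficients are continuous in $(\varepsilon,\theta)$, including at $\varepsilon=0$. At $\varepsilon=0$, it says that $\tau_t$ is a constant $\tau$, that $\{y_t\}$ is the cycle for $b+\tau a$, and that $R_\theta(a,b+\tau a)=0$. Since $R_\theta(a,a)>0$, it has exactly one solution, with $\tau=-R_\theta(a,b)/R_\theta(a,a)$.

A compact subset of $\Theta$ meets only finitely many pieces. Hence the solutions of (3.7) converge to this solution uniformly on compact sets. With $c_i^\varepsilon=J_i^*c_i$, we obtain
$$R_\theta^\varepsilon(c^\varepsilon,b^\varepsilon)=\sum_{t,i}\lambda_{t,i}\langle c_i,b_i+\tau_ta_i-L_iy_t\rangle\to R_\theta(c,b+\tau a),$$
as required. □

**Lemma 3.4.** *Let $K\subset\Theta$ be compact, let $\varphi:K\to[0,\infty)$ be continuous, and let $\varepsilon_0>0$. There are a configuration and a datum such that any $N-1$ of the sets $Q_i$ have a common point of norm less than $\varepsilon_0$, and the cycles satisfy*
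$$\big|\,\|y_t(\theta)\|-\varphi(\theta)\big|<\varepsilon_0,\qquad\forall\theta\in K,\ \forall t.$$

*Proof.* We proceed in three steps.

Step 1. We find data $a,b$, with $a$ inconsistent, such that
$$\max_{\theta\in K}\Big|\frac{R_\theta(a,b)}{R_\theta(a,a)}-\varphi(\theta)\Big|<\varepsilon_0. \tag{3.8}$$

Let $\mathcal V\subset C(K)$ be the set of all functions $\theta\mapsto R_\theta(a,b)$, over all configurations and data. Direct sums show that $\mathcal V$ is a linear space. In the configuration $E=\mathbb R$, $V_i=\{0\}$, take the inconsistent datum $a^0=(1,0,\dots,0)$. Put $D(\theta)=R_\theta(a^0,a^0)>0$.

Let $g=R^1(c^1,a^1)$ and $g'=R^2(a^2,b^2)$ be elements of $\mathcal V$. In the direct sum of the three configurations, take, for $\nu>0$,
$$a=(a^0,\nu a^1,\nu a^2),\qquad b=(0,0,\nu^{-1}b^2),\qquad c=(0,\nu^{-1}c^1,0).$$
Then $a$ is inconsistent and, uniformly on $K$,
$$R(c,b)=0,\quad R(c,a)=g,\quad R(a,b)=g',\quad R(a,a)=D+O(\nu^2). \tag{3.9}$$
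Applying Lemma 3.3 and then letting $\nu\to0$, we get $-gg'/D\in\overline{\mathcal V}$.

Thus $\overline{\mathcal V}/D$ is a closed subalgebra of $C(K)$, and it contains the constants. If all its elements agree at $\theta$ and $\theta'$, then $R_\theta=(D(\theta)/D(\theta'))R_{\theta'}$ for every configuration, so $\theta=\theta'$ by Lemma 3.2. By the Stone–Weierstrass theorem, $\overline{\mathcal V}/D=C(K)$. Choose $g'\in\mathcal V$ with $\max_K|g'/D-\varphi|<\varepsilon_0$. Then (3.9), with $\nu$ small, gives (3.8).

Step 2. We arrange that any $N-1$ of the sets defined by $b$ intersect.

Enlarge $E$ by orthogonal variables $z_{ij}\in V_i^\perp$, one for each ordered pair $i\ne j$. For $\nu\in\mathbb R$, replace the $i$th set by the solution set of
$$L_iy+\nu\sum_{j\ne i}z_{ij}=b_i,\qquad z_{li}=0\quad(l\ne i). \tag{3.10}$$
Make the same replacement for $a$. A point that satisfies all $N$ systems has every $z_{ij}=0$. Hence we again have a configuration, and the new datum $a$ is inconsistent.

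For each $i$, the linear map in (3.10) is onto $V_i^\perp\oplus\bigoplus_{l\ne i}V_l^\perp$ for every $\nu$. So the projections and the data depend continuously on $\nu$. At $\nu=0$, we have the direct sum of the old configuration and one with zero data. By Lemma 3.1, (3.8) persists for small $\nu\ne0$.

Fix such a $\nu$ and an index $j$. Take $y=0$, $z_{ij}=b_i/\nu$ for $i\ne j$, and all other variables zero. This point satisfies (3.10) for every $i\ne j$.

Step 3. We rescale.

Apply Lemma 3.3 to the configuration and data from Step 2, and consider the sets $\varepsilon Q_i^\varepsilon$. Their cycle is $(\varepsilon y_t,\varepsilon s_t)$. Its norm tends to $|R_\theta(a,b)/R_\theta(a,a)|$, uniformly on $K$. If $y$ is a common point of $N-1$ of the sets from Step 2, then $(\varepsilon y,0)$ is a common point of the corresponding sets $\varepsilon Q_i^\varepsilon$. By (3.8), both assertions hold for small $\varepsilon$. □

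We can now prove the main theorem.

**Theorem 3.2.** *Let $N\ge3$, let $h:\Theta\to[0,\infty]$ be lower semicontinuous, and let $\varepsilon>0$. There are closed affine subspaces $Q_1,\dots,Q_N$ of $\ell^2$, any $N-1$ of which have a common point of norm at most $\varepsilon$, with the following properties. For $A=I$, $C_i=\ell^2$, every starting point and all data satisfying (H):*

*(i) if $h(\theta)=\infty$, then there is no cycle, and the sequence (1.2) is unbounded;*

*(ii) if $h(\theta)<\infty$, then there is exactly one cycle $\{z_t\}$, it satisfies $\|z_t\|\ge h(\theta)-\varepsilon$ for all $t$, and $\|x_n-z_n\|\to0$.*

*Consequently, for $N\ge3$, a subset of $\Theta$ is the stability set of a problem (1.1) if and only if it is an $F_\sigma$ set.*

*Proof.* Take $K_k$ and $\varphi_k$ from Lemma 2.2(ii). Apply Lemma 3.4 to $K_k$, $\varphi_k$ and $2^{-k}\varepsilon$. This gives nonzero Euclidean spaces $E^k$, affine subspaces $Q_i^k\subset E^k$ and cycles $\{y_t^k(\theta)\}$. Put
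$$H=\bigoplus_{k\ge1}E^k\cong\ell^2,\qquad Q_i=\{(x^k)\in H:x^k\in Q_i^k\text{ for all }k\}.$$
The small common points in Lemma 3.4 form square summable sequences. Thus any $N-1$ of the $Q_i$ have a common point of norm at most $\varepsilon$. In particular, each $Q_i$ is a nonempty closed affine subspace.

The projection onto $Q_i$ acts componentwise. By Lemma 3.1, the only possible cycle in $H$ is $z_t=(y^k_t(\theta))_k$, and it is a cycle exactly when
$$\sum_k\|y_t^k(\theta)\|^2<\infty\quad\text{for all }t.$$
Every $\theta$ lies in $K_k$ for all large $k$, and then $\big|\|y_t^k(\theta)\|-\varphi_k(\theta)\big|<2^{-k}\varepsilon$. Hence a cycle exists if and only if $\sum_k\varphi_k(\theta)^2=h(\theta)^2$ is finite.

Since $\varphi_k$ vanishes outside $K_k$, the inequality $\varphi_k(\theta)\le\|y_t^k(\theta)\|+2^{-k}\varepsilon$ holds for every $k$ and every $\theta$. The triangle inequality in $\ell^2$ gives $h(\theta)\le\|z_t\|+\varepsilon$. The remaining assertions follow from Theorem 3.1 and Lemma 2.2(i). □

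**Corollary 3.1.** *Each of the following occurs for some three pairwise intersecting closed affine subspaces $Q_1,Q_2,Q_3$ of $\ell^2$.*

*(i) The function $\sum_i\mu_id(\cdot,Q_i)^2$ has a minimizer for every $\mu\in\Delta$, but no parameter of type (b) or (c) has a cycle.*

*(ii) Every parameter of type (b) or (c) has a cycle, but this function has no minimizer for any $\mu\in\Delta$.*

*(iii) Let $g:(0,2)\to[0,\infty)$ be a prescribed continuous function, and put $P_i^\lambda=(1-\lambda)I+\lambda P_{Q_i}$. The function $\sum_id(\cdot,Q_i)^2$ has a unique minimizer. For every $\lambda\in(0,2)$, the mapping $P_3^\lambda P_2^\lambda P_1^\lambda$ has a unique fixed point $z(\lambda)$, and $\|z(\lambda)\|\ge g(\lambda)$.*

*Proof.* Use Theorem 3.2 and (2.2). For (i) and (ii), take the stability sets $\Delta$ and $\Theta\setminus\Delta$. For (iii), take $\varepsilon=1$, with $h(\pi,\xi)=g(\xi_1)+1$ on the pieces of type (b) and $h=0$ elsewhere. □

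**Remark 3.1.** In (iii), the iterates of $P_3^\lambda P_2^\lambda P_1^\lambda$ converge weakly to $z(\lambda)$ from every starting point, by Lemma 2.1(iv). For $g(\lambda)=1/\lambda$, these limits have no weak cluster point as $\lambda\to0$. Thus De Pierro's conjecture fails for affine subspaces.

**Remark 3.2.** For affine subspaces with $A=I$ and $C_i=H_1$, both $N\ge3$ and infinite dimension are needed.

In finite dimension, a cycle always exists: factor out $\bigcap_iV_i$ and use Lemma 3.1.

For $N=2$ and any parameter, a cycle exists exactly when the distance between $Q_1$ and $Q_2$ is attained. Indeed, a positive combination of the two residuals of a cycle vanishes. So both residuals, and hence the difference of the two projected points, are orthogonal to both subspaces. Conversely, a common point is a cycle. If the sets are disjoint and have a nearest pair, the line through this pair is invariant, and one period of the method acts on it as a strict contraction.

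Finally, we consider convex sets in finite dimension. The use of an epigraph over a ball in part (i) below is adapted from Komisarski and Paszkiewicz [11].

**Theorem 3.3.** *Fix $N\ge2$ and $\xi\in(0,2)^N$, and assume (H). For a problem (1.1), let $W$ be the set of $\mu\in\Delta$ for which (1.2), with $T_n=\sum_i\mu_iS_i$, converges.*

*(i) Every $F_\sigma$ subset of $\Delta$ equals $W$ for a problem with $H_1=\mathbb R^N$ and $H_2=\mathbb R^{N+1}$.*

*(ii) Let $\dim H_1=d<N$, let $H_2$ be arbitrary, and suppose that $W\ne\Delta$. Then every point of $W$ lies in a convex subset of $W$ of dimension at least $N-d$. In particular, $W$ is not a singleton.*

*Proof.* By Theorem 3.1, $W$ is the set of $\mu$ for which $\sum_i\mu_iS_i$ has a fixed point.

(i) Let $W_0\subset\Delta$ be an $F_\sigma$ set. Let $v_1=0,v_2,\dots,v_N$ be affinely independent points of $\mathbb R^{N-1}$. Let $\mathbb B$ be the closed unit ball in $\mathbb R^{N-1}\times\mathbb R$ with center $o=(0,2)$. The strongly convex function
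$$\Psi_\mu(y)=\mu_1\xi_1\,d((y,0),\mathbb B)^2+\sum_{i\ge2}\mu_i\xi_i\|y-v_i\|^2$$
has a unique minimizer $y(\mu)$, which is continuous in $\mu$. It satisfies
$$\mu_1\xi_1\omega(y)(y-v_1)+\sum_{i\ge2}\mu_i\xi_i(y-v_i)=0,\qquad\omega(y)=1-(\|y\|^2+4)^{-1/2}>0.$$
So the barycentric coordinates of $y(\mu)$ determine $\mu$. Hence $p(\mu)=P_{\mathbb B}(y(\mu),0)$ defines a continuous injection of $\Delta$ into $\partial\mathbb B$.

The set $W_0$ is $\sigma$-compact, and so is $p(W_0)$. By Lemma 2.2(i), there is a lower semicontinuous $h:\partial\mathbb B\to[0,\infty]$ that is finite exactly on $p(W_0)$. Extend it to the interior by $h(z)=(1-\|z-o\|)^{-1}$. The extension is lower semicontinuous on $\mathbb B$. Let $\psi$ be the supremum of its affine minorants.

If $e\in\partial\mathbb B$ and $c<h(e)$, then
$$z\mapsto c-M\big(1-\langle z-o,e-o\rangle\big)$$
is such a minorant for large $M$. Thus $\psi=h$ on $\partial\mathbb B$, and $\psi$ is finite exactly on $\operatorname{int}\mathbb B\cup p(W_0)$.

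Take $H_1=\mathbb R^{N-1}\times\mathbb R$, $C_i=H_1$, $A(y,s)=(y,0,s)$, and
$$Q_1=\{(z,s):z\in\mathbb B,\ s\ge\psi(z)\},\qquad Q_i=\{v_i\}\times\mathbb R^2\quad(i\ge2).$$
These sets are nonempty, closed and convex. For each $y$,
$$\inf_s\sum_i\mu_i\xi_i\,d(A(y,s),Q_i)^2=\Psi_\mu(y),$$
and the infimum is attained if and only if $\psi(P_{\mathbb B}(y,0))<\infty$. By (2.2), $\mu\in W$ if and only if $p(\mu)\in p(W_0)$. Therefore $W=W_0$.

(ii) Take $\mu^0\in\Delta\setminus W$ and put $T=\sum_i\mu_i^0S_i$. For $k\ge2$, let $z_k$ be the fixed point of the contraction $(1-1/k)T$. Any cluster point of $\{z_k\}$ would be fixed by $T$, so $\|z_k\|\to\infty$. Passing to a subsequence, we assume that $z_k/\|z_k\|\to v$, where $\|v\|=1$.

Lemma 2.1(i) and $\|A\|\le1$ give
$$\begin{aligned}\|S_iz-S_i0\|^2\le\|z\|^2&-\xi_i(2-\xi_i)\|(I-P_{Q_i})Az-(I-P_{Q_i})0\|^2\\&-\|(I-P_{C_i})U_iz-(I-P_{C_i})U_i0\|^2.\end{aligned}$$
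On the other hand, $\|Tz_k\|\ge\|z_k\|$, so
$$\sum_i\mu_i^0\|S_iz_k-S_i0\|^2\ge\|Tz_k-T0\|^2\ge\|z_k\|^2-O(\|z_k\|).$$
Hence $d(Az_k,Q_i)$ and $d(U_iz_k,C_i)$ are $O(\|z_k\|^{1/2})$, and so is $d(z_k,C_i)$. It follows that
$$\frac{P_{C_i}z_k}{\|z_k\|}\to v,\qquad \frac{P_{Q_i}Az_k}{\|z_k\|}\to Av.$$

For any $u\in H_1$, divide the inequality $\langle u-P_{C_i}u,P_{C_i}z_k-P_{C_i}u\rangle\le0$ by $\|z_k\|$ and pass to the limit. This gives $\langle(I-P_{C_i})u,v\rangle\le0$. In the same way, $\langle(I-P_{Q_i})u,Av\rangle\le0$ for all $u\in H_2$. Therefore, for all $x$ and $i$,
$$\langle x-S_ix,v\rangle=\xi_i\langle(I-P_{Q_i})Ax,Av\rangle+\langle(I-P_{C_i})U_ix,v\rangle\le0. \tag{3.11}$$

Now let $\mu\in W$, and choose $x$ with $\sum_i\mu_i(x-S_ix)=0$. By (3.11), all the vectors $x-S_ix$ lie in $v^\perp$, which has dimension $d-1$. The equations
$$\sum_i\mu_i'=1,\qquad\sum_i\mu_i'(x-S_ix)=0$$
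thus define an affine subspace through $\mu$ of dimension at least $N-d$. Its intersection with $\Delta$ is convex, has the same dimension, and is contained in $W$. □
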